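# A short convergence proof for the truncated SQP algorithm of Chauvier, Fuduli, and Gilbert

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global convergence theorem for the truncated SQP algorithm of Chauvier, Fuduli, and Gilbert is given a shorter, self-contained proof. The assumptions are the original ones: Lipschitz continuous derivatives, bounded matrices and multiplier estimates, and a merit function bounded below along the iterates. The conclusions are also unchanged: the penalty parameter is eventually constant, and the constraint values and reduced gradients tend to zero. The limiting arguments of the original proof are replaced by one inequality, which holds at every iteration and comes from factoring two differences of squares.

**Key-words:** Armijo rule – equality constraint – exact penalty function – global convergence – sequential quadratic programming – truncated conjugate gradients.

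## 1 Introduction

This paper concerns a line-search method for the possibly nonconvex problem

$$\begin{array}{rl}\text{minimize} & f(x)\\ \text{subject to} & c(x)=0,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are differentiable and the Jacobian of $c$ has full row rank. The method is Algorithm TSQP of Chauvier, Fuduli, and Gilbert [6], a constrained counterpart of the truncated Newton method of Dembo and Steihaug [7]. It computes the tangent part of a sequential quadratic programming (SQP) step by conjugate gradient (CG) iterations, which stop when the curvature falls below a threshold. It then backtracks on an exact penalty function. Theorem 3.2 of [6] states that, under Lipschitz and boundedness assumptions recalled in section 3, the constraint values $c_k$ and the reduced gradients $g_k$ tend to zero. Our purpose is to prove the same theorem more simply.

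The proof in [6] follows a subsequence that is supposed to stay away from stationarity, and takes limits in three stages. It first obtains $\alpha_kc_k\to0$, where $\alpha_k$ is the stepsize. This limit, together with an estimate involving the square root of a matrix $J_k$ built from the CG directions, eventually bounds $\alpha_k$ from below, so that $c_k\to0$ and $g_k^\top J_kg_k\to0$ on the subsequence. A fourth-degree expansion and the estimate of a quotient then give $g_k\to0$ there. A separate argument shows that the search direction is one of strict descent. The method also has a textbook treatment [3, chapter 17], which to our recollection takes the same route; our comparisons are with the text of [6].

We replace these steps by the inequality

$$e^2\le C\,(1+\kappa e)\,\Delta .\tag{1.2}$$

Here $e=\|g\|+\|c\|$ is the stationarity error, $-\Delta$ is the slope of the merit function along the search direction $d$, and $\kappa$ depends only on $n$ and the curvature threshold. The inequality shows at once that $d$ is a descent direction when $e>0$. Since $\|d\|=O(\kappa e)$, it also bounds the stepsize from below. The product of the bounds on slope and stepsize is a guaranteed decrease of the merit function, and summing these decreases proves the theorem.

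Comparing the step with the predicted decrease at each iteration is a standard strategy for line-search SQP methods; see Byrd, Curtis, and Nocedal [4, 5] and Berahas, Curtis, Robinson, and Zhou [2, section 2.4]. The analysis in [2] assumes bounded constraint values and gradients, as well as uniformly positive curvature on the tangent space. It also separates the iterations according to whether the tangent step dominates. Those assumptions are not available here, and (1.2) needs neither them nor the case distinction. Smee and Roosta [9] have recently obtained complexity bounds for a different nonconvex line-search method, based on conjugate residuals.

Section 2 describes the search direction and proves the elementary facts about it that we need. These facts come from [6] and, for the CG relations, from Hestenes and Stiefel [8]. Section 3 states the algorithm and gives the new convergence proof. Section 4 summarizes the simplification.

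### Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. An arbitrary norm $\|\cdot\|_P$ is fixed on $\mathbb R^m$. Its dual norm $\|\cdot\|_D$ satisfies $\lambda^\top c\le\|\lambda\|_D\|c\|_P$.

## 2 The search direction

In this section the point $x$ is fixed, and we write $c$, $\nabla f$, and $A$ for $c(x)$, $\nabla f(x)$, and $c'(x)$.

### 2.1 The reduced system

The method is supplied with three matrices: a right inverse $A^-$ of $A$, a matrix $Z^-$ whose columns are a basis of the null space of $A$, and a symmetric, possibly indefinite, $n\times n$ matrix $M$. Put

$$g:=Z^{-\top}\nabla f,\qquad H:=Z^{-\top}MZ^-,\qquad v:=-g+Z^{-\top}MA^-c,\tag{2.3}$$

where $Z^{-\top}$ means $(Z^-)^\top$, and similarly for $A^{-\top}$. The point $x$ is stationary for (1.1) exactly when $c$ and the *reduced gradient* $g$ both vanish.

Let $u$ and $\widetilde u$ be the approximate solutions of $Hu=v$ and $H\widetilde u=-g$ computed in section 2.2. The search direction and the multiplier estimate are

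$$d:=-A^-c+Z^-u,\qquad \widetilde\lambda:=-A^{-\top}(\nabla f+MZ^-\widetilde u).\tag{2.4}$$

Since $AA^-=I$ and $AZ^-=0$, we have $Ad=-c$.

### 2.2 Conjugate gradient iterations

The following procedure of [6] runs CG on the first system and reuses its directions for the second. It depends on a curvature threshold $\nu>0$.

ALGORITHM TCG2:

1. Start from $u^0=\widetilde u^0=0$, $r^0=v$, and $\widetilde r^0=-g$.
2. For $j=0,1,\dots$:
   - 2.1. If $r^j=0$, or if one chooses to stop, set $i=j$ and go to Step 3.
   - 2.2. Set $w^j=r^0$ if $j=0$, and $w^j=r^j+\dfrac{\|r^j\|^2}{\|r^{j-1}\|^2}\,w^{j-1}$ otherwise.
   - 2.3. Set $h_j=(w^j)^\top Hw^j$. If $h_j<\nu\|w^j\|^2$, set $i=j$ and go to Step 3.
   - 2.4. With $t_j=\|r^j\|^2/h_j$ and $\widetilde t_j=(w^j)^\top\widetilde r^j/h_j$, set
$$\begin{aligned}u^{j+1}&=u^j+t_jw^j,& r^{j+1}&=r^j-t_jHw^j,\\ \widetilde u^{j+1}&=\widetilde u^j+\widetilde t_jw^j,& \widetilde r^{j+1}&=\widetilde r^j-\widetilde t_jHw^j.\end{aligned}$$
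3. Return $(u,\widetilde u)=(v,-g)$ if $i=0$, and $(u,\widetilde u)=(u^i,\widetilde u^i)$ otherwise.

For $j\ge1$, the exit on $r^j=0$ is implicit in [6], since $t_j$ would otherwise be undefined.

The classical CG relations [8] are

$$(w^j)^\top v=\|r^j\|^2\quad(j<i),\qquad (w^j)^\top Hw^l=0\quad(l<j<i).\tag{2.5}$$

As $H$ may be indefinite, we recall the induction that proves them. Let $j<i$ and suppose that $r^0,\dots,r^j$ are mutually orthogonal. Step 2.2 gives $w^j=\|r^j\|^2\sum_{l\le j}r^l/\|r^l\|^2$, so $(w^j)^\top r^l=\|r^j\|^2$ for all $l\le j$. In particular $w^j\ne0$, so that $h_j>0$ and $t_j>0$. Both relations now follow for this $j$, because $v=r^0$ and $t_lHw^l=r^l-r^{l+1}$. Finally, $r^{j+1}=r^j-t_jHw^j$ is orthogonal to $w^0,\dots,w^j$, whose span contains $r^0,\dots,r^j$. This completes the induction.

The next proposition contains all that we shall use about the inner iterations.

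**Proposition 2.1** *Let $\kappa:=1+n/\nu$. There is a symmetric positive semi-definite matrix $J$ such that $u=Jv$, $\widetilde u=-Jg$, and*

$$\|J\|\le\kappa,\qquad \|v\|^2\le(1+\|H\|)\,v^\top Jv.\tag{2.6}$$

PROOF. If $i=0$, take $J=I$. Otherwise take $J=\sum_{j<i}w^j(w^j)^\top/h_j$. The vector $\widetilde r^j+g$ is a combination of the $Hw^l$ with $l<j$, so (2.5) gives

$$t_j=(w^j)^\top v/h_j,\qquad \widetilde t_j=-(w^j)^\top g/h_j .$$

Hence $u=Jv$ and $\widetilde u=-Jg$. Each term of $J$ has norm at most $1/\nu$. There are at most $n$ terms, since conjugate directions of positive curvature are linearly independent. Lastly, the term with $w^0=v$ gives $v^\top Jv\ge\|v\|^4/h_0\ge\|v\|^2/\|H\|$. □

### 2.3 Slope of the merit function

For a penalty parameter $\sigma>0$, define the merit function and its predicted decrease by

$$\Theta_\sigma(x):=f(x)+\sigma\|c(x)\|_P,\qquad \Delta:=\sigma\|c\|_P-\nabla f^\top d .$$

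**Proposition 2.2** *Let $f'$ and $c'$ be Lipschitz continuous, and let $\sigma\ge\|\widetilde\lambda\|_D+\bar\sigma$ with $\bar\sigma>0$. Then*

$$\Delta\ge g^\top Jg+\bar\sigma\|c\|_P.\tag{2.7}$$

*Moreover, for a constant $L$ depending only on $f$, $c$, and $\|\cdot\|_P$,*

$$|\Theta_\sigma(x+\alpha d)-\Theta_\sigma(x)+\alpha\Delta|\le L(1+\sigma)\,\alpha^2\|d\|^2\qquad(0\le\alpha\le1).\tag{2.8}$$

*In particular, the directional derivative $\Theta_\sigma'(x;d)$ exists and equals $-\Delta$.*

PROOF. By (2.3), (2.4), and Proposition 2.1,

$$\widetilde\lambda^\top c=-\nabla f^\top A^-c+g^\top J(v+g)=\nabla f^\top d+g^\top Jg .$$

Thus $\Delta=g^\top Jg+\sigma\|c\|_P-\widetilde\lambda^\top c$, which gives (2.7). By the Lipschitz assumption and $Ad=-c$, both $|f(x+\alpha d)-f(x)-\alpha\nabla f^\top d|$ and $\|c(x+\alpha d)-(1-\alpha)c\|_P$ are at most $L\alpha^2\|d\|^2$ for a suitable $L$. The triangle inequality gives (2.8). □

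## 3 The algorithm and its global convergence

A subscript $k$ now marks the quantities of section 2 at the iterate $x_k$. We set

$$e_k:=\|g_k\|+\|c_k\|,\qquad \kappa_k:=1+n/\nu_k .$$

The parameters obey the rules of [6]. The thresholds $\nu_k>0$ may approach zero only when the error does:

$$\text{for each }\gamma>0,\text{ there is }\bar\nu>0\text{ such that }e_k\ge\gamma\text{ implies }\nu_k\ge\bar\nu .\tag{3.9}$$

For a fixed $\bar\sigma>0$ and some index $k_0$, the penalty parameters satisfy

$$\left\{\begin{array}{ll}
\text{(a)}&\sigma_k\ge\|\widetilde\lambda_k\|_D+\bar\sigma\ \text{ for every }k,\\
\text{(b)}&\sigma_k=\sigma_{k-1}\ \text{ whenever }k\ge k_0\text{ and }\sigma_{k-1}\ge\|\widetilde\lambda_k\|_D+\bar\sigma,\\
\text{(c)}&\{\sigma_k\}\text{ is either unbounded or eventually constant.}
\end{array}\right.\tag{3.10}$$

A stepsize $\alpha$ is accepted when it passes Armijo's test [1]:

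$$\Theta_{\sigma_k}(x_k+\alpha d_k)\le\Theta_{\sigma_k}(x_k)+\omega\alpha\,\Theta'_{\sigma_k}(x_k;d_k).\tag{3.11}$$

ALGORITHM TSQP:

1. Choose $x_0\in\mathbb R^n$, $\omega\in\,]0,\frac12[$, $\beta\in\,]0,\frac12]$, and $\bar\sigma>0$.
2. For $k=0,1,\dots$:
   - 2.1. If $e_k=0$, stop.
   - 2.2. Obtain $d_k$ and $\widetilde\lambda_k$ from Algorithm TCG2 and (2.4), with $\nu_k$ subject to (3.9).
   - 2.3. Choose $\sigma_k$ subject to (3.10).
   - 2.4. Try $\alpha=1$. As long as (3.11) fails, replace $\alpha$ by any number in $[\beta\alpha,(1-\beta)\alpha]$. Call the accepted value $\alpha_k$.
   - 2.5. Set $x_{k+1}=x_k+\alpha_kd_k$.

In [6], a least-squares multiplier is also updated. It affects the iterates only through the choice of the symmetric matrix $M_k$, which we leave free. If the algorithm stops, it has found a stationary point, so the theorem concerns infinite runs. The assumptions and the theorem below are those of [6], with the same numbers.

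**Assumptions 3.1** (i) The derivatives $f'$ and $c'$ exist and are Lipschitz continuous. (ii) The sequences $\{A_k^-\}$, $\{Z_k^-\}$, $\{M_k\}$, and $\{\widetilde\lambda_k\}$ are bounded.

**Theorem 3.2** *Under Assumptions 3.1, the penalty parameters of Algorithm TSQP equal a constant $\sigma$ from some index on. If, in addition, $\{\Theta_\sigma(x_k)\}$ is bounded below, then $c_k\to0$ and $g_k\to0$.*

PROOF. Let $S=\bar\sigma+\sup_k\|\widetilde\lambda_k\|_D$. If $\sigma_k\ge S$ for some $k\ge k_0$, then by (3.10)-(b) the parameter never changes again. So $\{\sigma_k\}$ is bounded in all cases, and it is eventually constant by (3.10)-(c).

Consider any one iteration and drop its index. We write $a\lesssim b$ when $a\le Cb$ for a constant $C>0$ independent of the iteration. By (2.3), $\|v+g\|\lesssim\|c\|$. It follows that $\|v\|\lesssim e$ and $e-\|v\|\lesssim\|c\|$, and therefore

$$\begin{aligned}
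e^2-\|v\|^2&=(e-\|v\|)(e+\|v\|)\ \lesssim\ e\|c\|,\\
v^\top Jv-g^\top Jg&=(v+g)^\top J(v-g)\ \lesssim\ \kappa e\|c\|.
\end{aligned}$$

Use in turn the first line with (2.6), the second line with $\kappa\ge1$, and (2.7):

$$e^2\ \lesssim\ v^\top Jv+e\|c\|\ \lesssim\ g^\top Jg+\kappa e\|c\|\ \lesssim\ (1+\kappa e)\,\Delta .\tag{3.12}$$

This is (1.2). In particular, $\Delta>0$.

Since $d=-A^-c+Z^-Jv$, we have $\|d\|\lesssim\kappa e$. So (3.12) gives $\|d\|^2\lesssim\rho\Delta$, where $\rho:=\kappa^2(1+\kappa e)\ge1$. By (2.8), there is then a constant $C_1\ge1$, independent of the iteration, such that

$$\Theta_\sigma(x+\alpha d)\le\Theta_\sigma(x)-(1-C_1\rho\alpha)\,\alpha\Delta\qquad(0\le\alpha\le1).$$

Thus every $\alpha\le(1-\omega)/(C_1\rho)$ passes the test (3.11), and backtracking ends with a stepsize of at least $\beta(1-\omega)/(C_1\rho)$. Multiply this bound by the lower bound on $\Delta$ in (3.12), and restore the indices:

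$$\Big(\kappa_k^2+\frac{\kappa_k}{e_k}\Big)^{-2}=\frac1{\rho_k}\cdot\frac{e_k^2}{1+\kappa_ke_k}\ \lesssim\ \omega\alpha_k\Delta_k\ \le\ \Theta_{\sigma_k}(x_k)-\Theta_{\sigma_k}(x_{k+1}).\tag{3.13}$$

The right-hand sides have a finite sum, because $\sigma_k=\sigma$ eventually and $\{\Theta_\sigma(x_k)\}$ is bounded below. For any $\gamma>0$, rule (3.9) keeps the left-hand side away from zero at the indices where $e_k\ge\gamma$. There are therefore only finitely many such indices, which means that $e_k\to0$. □

The estimates for a single iteration need only Assumption 3.1-(i) if their constants are allowed to depend on that iteration. They thus also show that the line-search in Step 2.4 always terminates.

## 4 Conclusion

The convergence theorem of [6] has been proved with its original assumptions and conclusions. The proof allows any truncation of the CG iterations, any norm in the merit function, and any parameters satisfying (3.9) and (3.10). No bound on $x_k$, $c_k$, or $g_k$ is assumed.

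From [6] we have kept, and reproved, the matrix $J$ with its two bounds, the formula for the slope, the expansion of the merit function, and the stabilization of the penalty parameter. Inequality (3.12) and the usual backtracking estimate do the rest. They remove the separate proof of strict descent, the matrix square root, the absorption of $\|c_k\|^2$ for large $k$, the fourth-degree estimate, and the successive limits along a subsequence. The second decomposition of the direction and the chain rule for directional derivatives used in [6] are not needed either.

The shorter proof also gives more information. Under all the assumptions of Theorem 3.2, summing (3.13) bounds the number of indices with $e_k\ge\gamma$, for $0<\gamma\le1$. If $\inf_k\nu_k>0$, then $\kappa_k\lesssim1$ and this number is $O(\gamma^{-2})$. Under the rule $\nu_k\ge\min(\nu',\nu''e_k)$ suggested in [6], with $\nu',\nu''>0$, we have $\kappa_k\lesssim1/\gamma$ at these indices, and their number is $O(\gamma^{-4})$. The constants depend on the run, in particular on the index at which the penalty parameter stops changing.

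## References

[1] L. Armijo (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16, 1–3.

[2] A.S. Berahas, F.E. Curtis, D.P. Robinson, B. Zhou (2020). Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. arXiv:2007.10525.

[3] J.F. Bonnans, J.Ch. Gilbert, C. Lemaréchal, C.A. Sagastizábal (2006). *Numerical Optimization – Theoretical and Practical Aspects* (second edition). Springer, Berlin.

[4] R.H. Byrd, F.E. Curtis, J. Nocedal (2008). An inexact SQP method for equality constrained optimization. *SIAM Journal on Optimization*, 19, 351–369.

[5] R.H. Byrd, F.E. Curtis, J. Nocedal (2010). An inexact Newton method for nonconvex equality constrained optimization. *Mathematical Programming*, 122, 273–299.

[6] L. Chauvier, A. Fuduli, J.Ch. Gilbert (2001). A truncated SQP algorithm for solving nonconvex equality constrained optimization problems. Rapport de recherche 4346, INRIA, Le Chesnay, France.

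[7] R.S. Dembo, T. Steihaug (1983). Truncated-Newton algorithms for large-scale unconstrained optimization. *Mathematical Programming*, 26, 190–212.

[8] M.R. Hestenes, E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49, 409–436.

[9] O. Smee, F. Roosta (2026). Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683.
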